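\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\lev}{\operatorname{lev}}

\title{Estimating Imputed Demographic Disparities Without Microdata:\\ The Order of a Replicate Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Racial disparities are often estimated by imputing race from surname and location, with local racial compositions taken from a survey whose microdata are confidential. For each of many small areas, the analyst sees only a point estimate and some variance replicates. We determine how accurately a disparity can be estimated from such a release. To every replicate design we attach a number $r$, its \emph{order}, defined by linear algebra on the moments of the replicate factors. In a Poisson sampling model with $n$ outcome records and polynomially many areas $d$ of $m$ respondents each, we prove that the minimax rate is $n^{-1/2}+(md)^{-1/2}+m^{-r}$. The last term is the price of withholding the microdata, and no estimator avoids it. An exact variance estimate gives $r=2$, as does any number of symmetric replicates. A set of $R$ successive difference replicates, the kind the Census Bureau publishes, has order exactly $R$. The percentile dual-bootstrap has the right width in this setting but doubles the bias, and its coverage can tend to zero. Recentering it with the replicates restores nominal coverage up to the boundary set by our lower bound.
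\end{abstract}

\section{Introduction}

Audits of lending, health care, and tax enforcement frequently rely on records that omit race. The usual remedy is Bayesian Improved Surname Geocoding (BISG), which combines a surname table with the racial composition of each person's neighborhood \citep{elliott}. The compositions commonly come from the American Community Survey (ACS). There are roughly 240,000 census block groups, and a typical one contributes a few dozen responding households.

\citet{lu} asked how the resulting measurement uncertainty should enter a confidence interval for a disparity. Their dual-bootstrap resamples both the outcome data and the data behind the imputation model. For BISG they met an obstacle. The ACS microdata are withheld, and unknown survey weights prevent their reconstruction. The Census Bureau instead publishes 80 \emph{variance replicates} of each estimate, presented solely as a device for computing variances. Lu et al.\ accordingly reduce the replicates to a covariance matrix and draw from a normal distribution. They prove validity for logistic regression with available microdata. They leave the BISG procedure without a guarantee, and note that other Census data products might help or hurt.

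This paper answers the underlying question: what can be inferred about a disparity when replicates are published in place of microdata? The difficulty is that BISG is nonlinear in the local composition. With $m$ respondents per area, survey noise biases each imputation by about $1/m$. Averaging over areas shrinks the noise and leaves the bias. The value of a release therefore depends on how much of this bias it allows the analyst to remove.

We make three contributions. First, we find the minimax rate for every replicate design (Theorem~\ref{thm:main}). A single number, the order of the design, determines it. The proof rests on a dichotomy. Either a linear combination of BISG runs cancels a given power of $1/m$, or the moments of the replicate factors satisfy a polynomial identity. We turn any such identity into two collections of populations that the published tables cannot distinguish. Thus bias that linear extrapolation cannot remove cannot be removed by any method.

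Second, we compute the order of the main kinds of release (Table~\ref{tab:orders}). Designs that estimate the same variance can differ greatly. One skewed replicate has higher order than any number of Gaussian ones. Successive difference replicates can support far more accurate inference than the exact variance estimate that they are published to approximate.

Third, we derive the limiting coverage of the dual-bootstrap with many areas, and we repair it (Theorem~\ref{thm:ci}). The repair moves the interval without widening it and uses only published tables.

\section{Related Work}

The closest work is that of \citet{lu}. \citet{derby} propagate Census uncertainty by drawing from a posterior distribution, and \citet{imai} model errors in Census counts to improve predictions. None of these papers gives limits on what a release can support. The survey literature justifies replicates as variance estimators \citep{krewski,fay,ash}, a criterion that does not separate the designs in Table~\ref{tab:orders}.

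The bias we study is an instance of the incidental parameter problem \citep{neyman,hahn}. It is known that a bootstrap can reproduce such a bias \citep{higgins}, including with machine-generated labels \citep{christensen}. Our estimator is a generalized jackknife in the sense of \citet{quenouille} and \citet{schucany}; see also \citet{dhaene} and \citet{jiao}. In particular, it is classical that $R$ independent subsamples allow a bias of order $m^{-R}$. Complex perturbations that cancel moments, which we use to certify orders, have a precedent in \citet{stefanski}. Recent methods achieve high-order or exponentially small bias \citep{chang,beyhum}, but they require the individual observations or a known likelihood for each unit. What we add is the exact limit when neither is available, for an arbitrary replicate design and over all estimators.

Our lower bounds use two priors, as in \citet{lepski} and \citet{cai}. \citet{polyanskiy} develop a general duality between such bounds and bias correction. Related limits are known for binomial mixtures \citep{vinayak,lee}, where each unit's likelihood is a polynomial and it suffices to match moments. Here each published number sums many observations from an unknown distribution, and we construct the priors from a differential operator determined by the design.

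Our subject is distinct from the bias that arises when BISG is misspecified or when race predicts the outcome given the proxies \citep{chen,kallus,mccartan}. Like Lu et al., we set that bias aside. Our lower bounds hold even in its absence.

\section{Setup and Notation}

There are $K\ge2$ races, labeled $0,\dots,K-1$, and $d\ge2$ areas. Independently in each area $g$, the survey samples $M_g\sim\text{Poisson}(m)$ households. Household $i$ contributes a vector $X_{gi}\in[0,1]^K$, its weighted count of members by race after rescaling. These vectors are i.i.d.\ from an unknown distribution $F_g$ with mean $\mu_g$, which is proportional to the area's racial composition. Weights and household sizes may thus depend on race and area in unknown ways.

A \emph{replicate design} is the known distribution of a random vector $W\in\R^R$ with mean zero and finite moments of all orders. Each household receives an independent copy $W_{gi}$. The agency publishes only
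\[
\hat\mu_g\equiv\frac1m\sum_{i=1}^{M_g}X_{gi},\qquad
\hat\mu_g^{\dagger b}\equiv\frac1m\sum_{i=1}^{M_g}(1+W_{gib})X_{gi},\quad b=1,\dots,R.
\]
When $W\not\equiv0$, the usual covariance estimate is
\[
\hat\Sigma_g\equiv\frac1{\E|W|^2}\sum_{b=1}^R(\hat\mu_g^{\dagger b}-\hat\mu_g)(\hat\mu_g^{\dagger b}-\hat\mu_g)\T.
\]
It is unbiased for $\text{Cov}(\hat\mu_g)=\Omega_g/m$, where $\Omega_g\equiv\E[X_{g1}X_{g1}\T]$.

The surname table is known. Let $q_a(s)$ be $\Pr(S=s\mid A=a)$, rescaled so that $\max_aq_a(s)=1$. The BISG probability of race $a$ at composition $x$ is
\[
f_a(s,x)\equiv\frac{q_a(s)x_a}{q(s)\T x}.
\]
We will evaluate it at vectors with negative entries. We therefore truncate it to $[-1,2]$, and set it to zero if the denominator vanishes.

The primary dataset consists of $n$ i.i.d.\ records $O_j=(S_j,G_j,Y_j)$ of surname, area, and an outcome in $[0,1]$. It is independent of the survey, and it may come from a different population. The estimand is
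\begin{equation}\label{eq:delta}
\delta\equiv\frac{\E[f_1(S,\mu_G)Y]}{\E[f_1(S,\mu_G)]}-\frac{\E[f_0(S,\mu_G)Y]}{\E[f_0(S,\mu_G)]}.
\end{equation}
This equals $\E[Y\mid A=1]-\E[Y\mid A=0]$ when BISG is correct and race is independent of $Y$ given $(S,G)$ \citep{chen}. The usual estimator $\hat\delta$ replaces $\mu_g$ by $\hat\mu_g$ and expectations by sample averages.

\begin{assumption}\label{as}
For a fixed $\eta\in(0,1)$, we have $\Pr(G=g)\le1/(\eta d)$ for all $g$, $q(S)\T\mu_G\ge\eta$ almost surely, and $\E[f_a(S,\mu_G)]\ge\eta$ for $a=0,1$.
\end{assumption}

The assumption allows zeros in the surname table and areas with no members of a given race. So that the model is not degenerate, we suppose that some surname $s_0$ has $\min\{q_0(s_0),q_1(s_0)\}\ge4\eta$. Define
\[
\mathcal R\equiv\inf_{\bar\delta}\sup\E|\bar\delta-\delta|,\qquad \epsilon\equiv\frac1{\sqrt n}+\frac1{\sqrt{md}}.
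\]
The infimum is over all functions of the primary dataset and the published tables. The supremum is over all $F_1,\dots,F_d$ and all distributions of $O$ satisfying Assumption~\ref{as}. Constants $c,C,m_0>0$ never depend on $n,m,d$ or on these unknown distributions.

\section{The Order of a Replicate Design}

We first define the order and the procedure it suggests. We then show that the procedure is optimal and compute the order of several designs.

\subsection{General Procedure}

For any $t\in\R^R$, the analyst can form the table
\[
\hat\mu_g(t)\equiv\hat\mu_g+\sum_{b=1}^Rt_b(\hat\mu_g^{\dagger b}-\hat\mu_g)=\frac1m\sum_i(1+t\T W_{gi})X_{gi}.
\]
The bias of BISG run on this table depends on $t$ through the polynomials
\[
P_j(t)\equiv\E(1+t\T W)^j.
\]
For a nonempty finite multiset $J$ of integers $j\ge2$, put $P_J\equiv\prod_{j\in J}P_j$ and $\lev(J)\equiv\sum_{j\in J}(j-1)$. The $1/m$ term of the bias is a multiple of $P_2$. The $1/m^2$ term combines $P_2^2$ and $P_3$. In general, the $1/m^k$ term combines the products with $\lev(J)=k$.

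\begin{definition}
Let $\mathcal V_k$ be the real span of $\{P_J:\lev(J)\le k\}$, with $\mathcal V_0=\{0\}$. The \emph{order} of the design is the least $r\ge1$ such that $\mathcal V_r$ contains the constant polynomial $1$. If there is no such $r$, the order is infinite.
\end{definition}

An \emph{extrapolation rule of order $k$} is a finite list of points $t_l\in\R^R$ and coefficients $c_l\in\R$ with
\begin{equation}\label{eq:rule}
\sum_lc_l=1,\qquad\sum_lc_lt_l=0,\qquad\sum_lc_lP(t_l)=0\ \text{ for all }P\in\mathcal V_{k-1}.
\end{equation}
Such a rule exists for every finite $k\le r$. To see this, note that $\nabla P_j(0)=j\,\E W=0$. Hence the constants, the linear forms, and $\mathcal V_{k-1}$ form a direct sum. On that sum, \eqref{eq:rule} prescribes a linear functional, and every linear functional on a finite-dimensional space of functions is a combination of point evaluations.

Algorithm~\ref{alg} uses a rule to recenter the dual-bootstrap. Step 3 is the BISG dual-bootstrap of Lu et al.\ with the surname table held fixed. We state it for counts rather than shares, with our truncation in place of their rounding of negative draws.

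\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Recentered Dual-Bootstrap}\label{alg}
\KwData{Published tables, primary dataset, extrapolation rule $(t_l,c_l)$ of order $k$, level $\alpha$}
\KwResult{Estimate $\tilde\delta$ and confidence interval for $\delta$}
1. For each record, compute $\tilde p_{aj}\equiv\sum_lc_lf_a(S_j,\hat\mu_{G_j}(t_l))$ for $a=0,1$.\;
2. Compute $\tilde\delta\equiv\sum_j\tilde p_{1j}Y_j/\sum_j\tilde p_{1j}-\sum_j\tilde p_{0j}Y_j/\sum_j\tilde p_{0j}$.\;
3. Draw $\mu_g^\ast\sim\mathcal N(\hat\mu_g,\hat\Sigma_g)$ independently, resample the primary dataset, and recompute $\hat\delta$ to obtain $\hat\delta^\ast$. Let $I$ be the interval between the $\alpha/2$ and $1-\alpha/2$ conditional quantiles of $\hat\delta^\ast$.\;
4. Output $\tilde\delta$ and the translate of $I$ whose midpoint is $\tilde\delta$.\;
\end{algorithm}

\subsection{Optimality and Coverage}

Our main result says that the order determines what the release is worth. In risk bounds, estimates are truncated to $[-1,1]$ and set to zero when undefined. We write $m^{-\infty}=0$.

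\begin{theorem}\label{thm:main}
Fix a replicate design of order $r\le\infty$ and a number $D<\infty$. For all $n\ge1$, $m\ge m_0$, and $2\le d\le m^D$,
\[
c\left(\frac1{\sqrt n}+\frac1{\sqrt{md}}+\frac1{m^r}\right)\le\mathcal R\le C\left(\frac1{\sqrt n}+\frac1{\sqrt{md}}+\frac1{m^r}\right).
\]
The upper bound is attained by $\tilde\delta$ with $k=r$, or with any fixed $k\ge(D+1)/2$ if $r=\infty$. For $\alpha<1/2$, and with $c,m_0$ depending on $\alpha$, the lower bound also applies to the worst-case expected length of every confidence interval with coverage at least $1-\alpha$ throughout the model. The lower bound $c\epsilon$ holds even if the microdata are observed.
\end{theorem}

A release of finite order therefore matches the microdata, up to a constant factor, if and only if $\min(n,md)=O(m^{2r})$.

To describe coverage, write $\delta=\Psi(\vartheta)$, where
\[
h(o,x)\equiv\big(f_1(s,x)y,\ f_1(s,x),\ f_0(s,x)y,\ f_0(s,x)\big),\quad
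\vartheta\equiv\E h(O,\mu_G),\quad\Psi(u)\equiv\frac{u_1}{u_2}-\frac{u_3}{u_4}.
\]
Let $\phi(o,x)\equiv\nabla\Psi(\vartheta)\T h(o,x)$ and $v_g\equiv\E[1\{G=g\}\nabla_x\phi(O,\mu_g)]$. Then set
\[
\sigma^2\equiv\frac{\E[\phi(O,\mu_G)^2]}n+\frac1m\sum_gv_g\T\Omega_gv_g,\qquad
B\equiv\frac12\E\operatorname{tr}\{\nabla_x^2\phi(O,\mu_G)\,\Omega_G\}.
\]
The two parts of $\sigma^2$ are sampling and measurement uncertainty, and $B/m$ is the leading bias of $\hat\delta$. Let $z\equiv\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}\label{thm:ci}
Fix a design with $W\not\equiv0$ and a rule of order $k$. Consider any sequence of distributions satisfying Assumption~\ref{as} with $n,m,d\to\infty$ and $\liminf\sigma/\epsilon>0$. The interval $I$ has length $2z\sigma\{1+o_P(1)\}$. Moreover:
\begin{enumerate}
\item[(a)] If $m^{-k}=o(\epsilon)$, then $(\tilde\delta-\delta)/\sigma\overset d\to\mathcal N(0,1)$, and the coverage of the recentered interval tends to $1-\alpha$.
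\item[(b)] If $\liminf|B|>0$ and $B/(m\sigma)\to\tau\in[-\infty,\infty]$, then the coverage of $I$ tends to $\Phi(z-2\tau)-\Phi(-z-2\tau)$.
\end{enumerate}
\end{theorem}

Under the conditions of (b), the percentile dual-bootstrap is valid when $\min(n,md)\ll m^2$, and its coverage tends to zero when $\min(n,md)\gg m^2$. Recentering extends validity to $\min(n,md)\ll m^{2r}$ at the same width. By Theorem~\ref{thm:main}, no uniformly valid interval has length $O(\epsilon)$ once $\min(n,md)\gg m^{2r}$.

\subsection{Orders of Common Designs}

\begin{theorem}\label{thm:orders}
The order of a design satisfies the following.
\begin{enumerate}
\item[(a)] It is $1$ if and only if $W\equiv0$.
\item[(b)] If $W\not\equiv0$, it is $2$ if and only if all third moments of $W$ vanish.
\item[(c)] If $R=1$, it is at most $3$.
\item[(d)] If $W$ is drawn uniformly from a list of $N$ vectors, with repeats allowed, it is at most $N$.
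\item[(e)] It is infinite for $W=\frac13(2\cos\Theta-1,\,2\sin\Theta)$, where $\Theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$.
\end{enumerate}
\end{theorem}

The highest orders attainable with zero, one, and two replicates are thus $1$, $3$, and $\infty$. Part (b) covers Gaussian multipliers and independent random half-samples, however many are published.

An agency could instead publish the exact variance estimate $\hat V_g\equiv m^{-2}\sum_iX_{gi}X_{gi}\T$. This is the expectation of $\hat\Sigma_g$ given the microdata, for every design. If replicates served only to estimate variances, it would be the ideal release.

\begin{theorem}\label{thm:var}
If only $(\hat\mu_g,\hat V_g)$ is published for each area, then $c(\epsilon+m^{-2})\le\mathcal R\le C(\epsilon+m^{-2})$ for all $n\ge1$, $d\ge2$, and $m\ge m_0$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
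\toprule
Published with the point estimate & Added error & Matches microdata when\\
\midrule
Nothing & $m^{-1}$ & $\min(n,md)=O(m^2)$\\
Exact variance estimate & $m^{-2}$ & $\min(n,md)=O(m^4)$\\
Any number of symmetric replicates & $m^{-2}$ & $\min(n,md)=O(m^4)$\\
One skewed replicate & $m^{-3}$ & $\min(n,md)=O(m^6)$\\
$R$ successive difference replicates & $m^{-R}$ & $\min(n,md)=O(m^{2R})$\\
The two replicates of Theorem~\ref{thm:orders}(e) & none & always\\
\bottomrule
\end{tabular}
\caption{Minimax error in excess of $\epsilon$, up to constants, when $d$ is at most polynomial in $m$. Each entry is both an upper and a lower bound.}\label{tab:orders}
\end{table}

\section{Special Case: Successive Difference Replicates}

The ACS replicates are based on successive difference replication (SDR) with $R=80$ \citep{fay,ash}. We study its single-cycle form. Let $\mathbf h_1,\dots,\mathbf h_R$ be the rows of a Hadamard matrix, with $\mathbf h_{R+1}=\mathbf h_1$. Each household is assigned to a uniformly random group $\ell$ and receives
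\[
W=w_\ell\equiv2^{-3/2}(\mathbf h_\ell-\mathbf h_{\ell+1}).
\]
Then $\E|W|^2=R/4$, so $\hat\Sigma_g$ is the Bureau's formula with its factor $4/R$.

Since a Hadamard matrix is invertible, the group weights $z_\ell=1+t\T w_\ell$ can be any $R$ numbers with mean one. The analyst can therefore compute the estimate based on any subset of the groups, and classical jackknife formulas become extrapolation rules. For example, order three is obtained from $\frac83$ times the full-sample BISG probability, minus twice its average over two halves, plus $\frac13$ times its average over four quarters.

The constants of such rules can grow quickly with the order. One complex reweighting avoids this. Let $\omega_1,\dots,\omega_R$ be the zeros of $\sum_{j=0}^Rx^j/j!$, and put $z_\ell\equiv-R/\omega_\ell$. These numbers have mean one, so $z_\ell=1+t_\circ\T w_\ell$ for some $t_\circ\in\mathbb C^R$. Let $\check p_{aj}$ be the real part of the BISG ratio at $\hat\mu_{G_j}(t_\circ)$, truncated as before. Let $\check\delta$ be the disparity estimate that uses these probabilities.

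\begin{theorem}\label{thm:sdr}
For SDR with $R\ge2$ replicates, the following hold.
\begin{enumerate}
\item[(a)] The order is exactly $R$. Moreover, $c(\epsilon+m^{-R})\le\mathcal R\le C(\epsilon+m^{-R})$ for all $n\ge1$, $d\ge2$, and $m\ge m_0$.
\item[(b)] With constants $c,C$ that depend only on $K$ and $\eta$, and not on $R$,
\[
\E|\check\delta-\delta|\le C\left\{\epsilon+\left(\frac{4K}{\eta m}\right)^R+e^{-cm}\right\}.
\]
\end{enumerate}
\end{theorem}

Each replicate thus buys exactly one power of $m$. Part (a) places no upper limit on $d$, because the two priors in its proof generate identical distributions of published tables. No number of areas or outcome records removes the term $m^{-R}$.

\section{A Worked Example}

Suppose there are two races and that households are single persons with equal weights. Every area has $\mu_g=(\frac12,\frac12)$. There are two equally common surnames, independent of area, with $q_1/q_0=3$ and $q_1/q_0=1/3$. The outcome is Bernoulli with mean $\frac34$ for the first surname and $\frac14$ for the second. Then $\delta=\frac14$.

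Here $\Omega_g=\frac12I_2$, and the leading bias of the BISG probability of race 1 is $-3/(16m)$ for the first surname and $3/(16m)$ for the second. Direct calculation gives $B=-3/16$, $v_g=0$, and $\sigma^2=3/(16n)$. Theorem~\ref{thm:ci} applies when $n=O(md)$, with $B/(m\sigma)=-\sqrt{3n}/(4m)$.

At $m=40$, the limiting formula gives a nominal 95\% dual-bootstrap interval a coverage of about $0.89$ for $n=10^3$, about $0.42$ for $n=10^4$, and less than $10^{-6}$ for $n=10^5$. These are evaluations of the formula, not simulations. Measurement uncertainty adds nothing to the first-order variance in this example, yet it is the entire cause of the failure. Agreement between single- and dual-bootstrap standard errors therefore does not show that survey noise is harmless. The BISG simulations of Lu et al.\ could not display this effect: their outcome is independent of the proxies, which forces $B=0$.

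\section{Discussion}

Variance replicates determine how much of the bias caused by survey noise can be removed, and the order of the design measures that amount exactly. For analysts, the lesson is to keep the individual replicates. For agencies, it is that releases of equal value for variance estimation can be very unequal for studies that pool many small areas.

Our model is an idealization of the ACS. The actual survey samples systematically from a finite population, assigns replicate factors in a more elaborate pattern, and calibrates weights across areas. We have not proved results for those features or tested the estimators on real data. The lower bounds concern an analyst who sees only the race table and its replicates. They rely on unknown weights and household sizes, and their constants depend on the design. Extending the theory to calibrated replicates, and to groups so rare that Assumption~\ref{as} fails, are natural next steps.

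\appendix

\section{Upper Bounds and Coverage}\label{app:upper}

Throughout, $m\ge1$, and $o=(s,g,y)$ ranges over records with $q(s)\T\mu_g\ge\eta$.

\subsection{Expansion Within an Area}

Write $q=q(s)$ and $p=f_a(s,\mu_g)$. We have
\begin{equation}\label{eq:ratio}
\frac{q_ax_a}{q\T x}-p=\frac{q_a(x_a-\mu_{ga})-p\,q\T(x-\mu_g)}{q\T x},
\end{equation}
and the numerator has modulus at most $\|x-\mu_g\|_1$. On the ball $\|x-\mu_g\|_1\le\eta/2$, the truncation is therefore inactive, and the derivatives of $f_a$ of each order are uniformly bounded. Since $f_a$ is bounded everywhere, the Taylor polynomial of $h(o,\cdot)$ of degree $j-1$ at $\mu_g$ has error at most $C_j|x-\mu_g|^j$ for \emph{all} $x\in\R^K$.

The vector $\hat\mu_g(t)$ is compound Poisson with mean $\mu_g$. For $j\ge2$, the joint cumulant of its coordinates $a_1,\dots,a_j$ is
\begin{equation}\label{eq:cum}
m^{1-j}P_j(t)\,\E[X_{g1a_1}\cdots X_{g1a_j}].
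\end{equation}
A central moment of order $j$ is a sum, over set partitions without singletons, of products of cumulants. A partition with block sizes $J$ contributes $m^{-\lev(J)}P_J(t)$ times a number in $[0,1]$ that does not depend on $t$. Since $\lev(J)\ge j/2$, we get $\E|\hat\mu_g(t)-\mu_g|^{2j}\le Cm^{-j}$ for fixed $t$ and $j$. A Taylor expansion of degree $2k-1$ now gives
\[
\E h(o,\hat\mu_g(t))=h(o,\mu_g)+\sum_{\lev(J)\le k-1}m^{-\lev(J)}P_J(t)\,b_J(o)+O(m^{-k}),
\]
with $b_J(o)$ free of $t$. Put $\tilde h(o)\equiv\sum_lc_lh(o,\hat\mu_g(t_l))$. By \eqref{eq:rule}, the sum over $J$ cancels, and $\sum_lc_l\hat\mu_g(t_l)=\hat\mu_g$. Combining this with a first-order expansion yields
\begin{equation}\label{eq:exp}
\tilde h(o)=h(o,\mu_g)+\nabla_xh(o,\mu_g)\,\xi_g+\beta(o)+\rho(o),\qquad\E\rho(o)=0,\quad\E|\rho(o)|^2\le Cm^{-2},
\end{equation}
where $\xi_g=\hat\mu_g-\mu_g$ and $\beta$ is deterministic with $|\beta|\le Cm^{-k}$.

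The bootstrap draw $\mu_g^\ast$ has unconditional mean $\mu_g$ and covariance $2\Omega_g/m$. It also satisfies $\E|\mu_g^\ast-\mu_g|^4\le Cm^{-2}$, because $\E|\hat\Sigma_g|^2\le Cm^{-2}$. Hence $h(o,\mu_g^\ast)$ has an expansion of the form \eqref{eq:exp} as well, with $\xi_g=\mu_g^\ast-\mu_g$ and with bias, coordinate by coordinate,
\begin{equation}\label{eq:bootbias}
\beta^\ast(o)=m^{-1}\operatorname{tr}\{\nabla_x^2h(o,\mu_g)\Omega_g\}+O(m^{-3/2}).
\end{equation}

\subsection{Averaging Over Areas}

Let $(e_1,\dots,e_n)$ be either all ones or independent multinomial bootstrap counts. Suppose that the random vectors $u(o)$ have mean zero and second moment at most $v$, are independent across areas, and are independent of $(O_j,e_j)_{j\le n}$. Put $\hat w_g=n^{-1}\sum_je_j1\{G_j=g\}$. Conditioning on the records and counts, and using the triangle inequality in $L^2$ within each area, gives
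\begin{equation}\label{eq:avg}
\E\Big|\frac1n\sum_je_ju(O_j)\Big|^2\le v\,\E\sum_g\hat w_g^2\le v\Big(\frac2n+\frac1{\eta d}\Big).
\end{equation}

\begin{lemma}\label{lem:risk}
Suppose each imputed probability is computed from its own area's tables, with bias at most $b$ and variance at most $C/m$. Then the resulting disparity estimate has risk at most $C'(\epsilon+b)$, where $C'$ depends only on $C$ and $\eta$.
\end{lemma}

\begin{proof}
Let $\tilde\vartheta$ be the resulting estimate of $\vartheta$. Its error is the sum of the sampling error of $n^{-1}\sum_jh(O_j,\mu_{G_j})$, an average of biases, and an average of centered terms. By \eqref{eq:avg}, $\E|\tilde\vartheta-\vartheta|=O(\epsilon+b)$. The map $\Psi$ is Lipschitz within distance $\eta/2$ of $\vartheta$. Outside that ball, the truncated estimate errs by at most $2\le(4/\eta)|\tilde\vartheta-\vartheta|$.
\end{proof}

Lemma~\ref{lem:risk} and \eqref{eq:exp} give $\E|\tilde\delta-\delta|\le C(\epsilon+m^{-k})$ for every $d$. This proves the upper bounds in Theorems~\ref{thm:main} and \ref{thm:sdr}(a), given the orders computed in Appendix~\ref{app:orders}.

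For Theorem~\ref{thm:var}, let the analyst draw a vector from $\mathcal N(\hat\mu_g,\hat V_g)$. Given the microdata, it has exactly the distribution of a replicate with $W\sim\mathcal N(0,1)$. That design has order two, so the upper bound follows. Averaging the estimate over these draws removes the randomization without increasing the risk.

\subsection{Proof of Theorem~\ref{thm:ci}}

Average an expansion of the form \eqref{eq:exp}, with $|\beta|\le C/m$, using the weights $e_j/n$. We simplify three of its terms.

By \eqref{eq:avg}, the average of $\rho$ is $O_P(\epsilon/\sqrt m)$. The average of $\beta$ is $\E\beta(O)+O_P(m^{-1}n^{-1/2})$. The coefficient of $\xi_g$ differs from its expectation by at most $C\Pr(G=g)/n$ in mean square. The $\xi_g$ are independent, centered, and independent of these coefficients. Replacing all the coefficients by their expectations therefore costs $O_P((nm)^{-1/2})$.

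Now apply the delta method at the deterministic point $\vartheta+\E\beta(O)$, where the gradient of $\Psi$ is $\nabla\Psi(\vartheta)+O(1/m)$. Write $\phi_j=\phi(O_j,\mu_{G_j})$, and note that $\E\phi_j=\nabla\Psi(\vartheta)\T\vartheta=0$. The disparity estimate equals
\begin{equation}\label{eq:lin}
\Psi(\vartheta+\E\beta(O))+\frac1n\sum_je_j\phi_j+\sum_gv_g\T\xi_g+o_P(\epsilon).
\end{equation}
Define
\[
Z\equiv\frac1n\sum_j\phi_j+\sum_gv_g\T(\hat\mu_g-\mu_g),\qquad
Z^\ast\equiv\frac1n\sum_j(e_j-1)\phi_j+\sum_gv_g\T(\mu_g^\ast-\hat\mu_g).
\]
Then \eqref{eq:lin} and \eqref{eq:bootbias} give
\begin{equation}\label{eq:two}
\tilde\delta-\delta=Z+O(m^{-k})+o_P(\epsilon),\qquad\hat\delta^\ast-\delta=b^\ast+Z+Z^\ast+o_P(\epsilon),
\end{equation}
where $b^\ast=2B/m+O(m^{-3/2})$ is deterministic.

The variable $Z$ is a sum of independent centered terms with total variance $\sigma^2$. Since $|v_g|\le C/d$, their fourth moments sum to $O(n^{-3}+d^{-3}m^{-2})=o(\sigma^4)$. Lyapunov's theorem gives $Z/\sigma\overset d\to\mathcal N(0,1)$.

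Given the data, the first part of $Z^\ast$ is a sum of $n$ i.i.d.\ centered terms bounded by $C/n=o(\sigma)$. Its variance is $n^{-1}\{\E\phi_1^2+o_P(1)\}$. The second part is independent of the first and is normal with variance $\sum_gv_g\T\hat\Sigma_gv_g$. This variance has mean $m^{-1}\sum_gv_g\T\Omega_gv_g$ and standard deviation $O(m^{-1}d^{-3/2})=o(\sigma^2)$. By Lindeberg's theorem, the conditional law of $Z^\ast/\sigma$ converges to $\mathcal N(0,1)$ in probability.

By Markov's inequality, the remainder in \eqref{eq:two} is also negligible conditionally. The endpoints of $I$ are therefore $\delta+b^\ast+Z\pm z\sigma+o_P(\sigma)$. This gives the length of $I$. Part (a) then follows from \eqref{eq:two}, and part (b) follows from $b^\ast/\sigma\to2\tau$. \qed

\section{Computing the Order}\label{app:orders}

We use one observation twice. If $P_2,\dots,P_k$ have a common zero in $\mathbb C^R$, then all of $\mathcal V_{k-1}$ vanishes there, so the order is at least $k$.

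\begin{proof}[Proof of Theorem~\ref{thm:orders}]
(a) The space $\mathcal V_1$ is spanned by $P_2=1+\E(t\T W)^2$, which is constant exactly when $W\equiv0$.

(b) The space $\mathcal V_2$ is spanned by $P_2$, $P_2^2$, and $P_3=3P_2-2+\E(t\T W)^3$. If the cubic term vanishes, then $1=(3P_2-P_3)/2$. Otherwise the three polynomials have degrees $2$, $4$, and $3$, so no combination equals $1$.

(c) By (a), we may assume $W\not\equiv0$. With $\kappa_4=\E W^4/(\E W^2)^2$, expanding gives
\[
P_4-4P_3+(6+2\kappa_4)P_2-\kappa_4P_2^2=3+\kappa_4>0.
\]

(d) For complex $z_1,\dots,z_N$, put $y_j=N^{-1}\sum_\ell z_\ell^j$. Newton's identities state that, as power series in $x$,
\begin{equation}\label{eq:newton}
\prod_{\ell=1}^N(1+z_\ell x)=\exp\Big\{N\sum_{j\ge1}(-1)^{j-1}y_jx^j/j\Big\}.
\end{equation}
Let the polynomial $Q_N(y_1,\dots,y_{N+1})$ be the coefficient of $x^{N+1}$ on the right. It vanishes whenever the $y_j$ arise from $N$ numbers in this way. It has no constant term, and $Q_N(y,0,\dots,0)=(Ny)^{N+1}/(N+1)!$. Take $z_\ell=1+t\T w_\ell$, where $w_1,\dots,w_N$ is the list. Then $y_1=1$ and $y_j=P_j(t)$. Every monomial other than $y_1^{N+1}$ becomes some $P_J$ with $\lev(J)\le N$. Hence $1\in\mathcal V_N$.

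(e) We have $\E e^{i\Theta}=1/2$ and $\E e^{ij\Theta}=0$ for $j\ge2$. Thus $\E W=0$. At $t=(3,3i)$ we have $1+t\T W=2e^{i\Theta}$, so $P_j(t)=0$ for all $j\ge2$.
\end{proof}

For SDR, the weights $z_\ell=-R/\omega_\ell$ satisfy $\prod_\ell(1+z_\ell x)=\sum_{j\le R}(Rx)^j/j!=e^{Rx}+O(x^{R+1})$. Comparing with \eqref{eq:newton} gives
\begin{equation}\label{eq:zero}
\frac1R\sum_\ell z_\ell=1,\qquad\frac1R\sum_\ell z_\ell^j=0\quad(2\le j\le R).
\end{equation}
So $t_\circ$ is a common zero of $P_2,\dots,P_R$. Together with (d), this shows that the order is exactly $R$.

\section{Lower Bounds}\label{app:lower}

Call a rate $\Delta$ \emph{unavoidable} if, for every $\alpha'<1/2$, there are $c,m_0>0$ with the following property. For $m\ge m_0$, every estimator has $\Pr(|\bar\delta-\delta|\ge c\Delta)\ge\alpha'$ somewhere in the model. An unavoidable rate bounds the risk from below. It also bounds interval length: applying the definition to the midpoint with $\alpha'>\alpha$ shows that the length is at least $2c\Delta$ with probability at least $\alpha'-\alpha$. A sum of three unavoidable rates is unavoidable, so we treat the terms separately.

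\subsection{A Submodel and the Term $\epsilon$}

Let $\nu_0$ be a probability measure on $[0,1]$ with mean $1/2$. Let $\nu_1,\nu_2,\dots$ be finitely many signed measures of total mass zero with bounded densities relative to $\nu_0$, such that
\[
b_1\equiv\int x\,d\nu_1>0,\qquad\int x\,d\nu_j=0\quad(j\ge2).
\]
We choose these measures below. Put $\nu_\theta=\nu_0+\sum_{j\ge1}\theta_j\nu_j$. Here $\theta$ ranges over a fixed cube $\mathcal C$ centered at zero, small enough that $\nu_\theta\ge\nu_0/2$.

Let $d'=\lfloor d/2\rfloor$. In every area, a household contributes $1$ to race 0 with probability $1/2$. Otherwise it contributes $x$ to race 1. In area $g\le d'$, we draw $x\sim\nu_{\theta_g}$. In the other areas, $x=1$. Every primary record has surname $s_0$. Each of the two sets of areas receives half the primary population, spread uniformly. Assumption~\ref{as} holds.

Writing $q_a=q_a(s_0)$, the BISG probability of race 1 in the two sets of areas is
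\[
p(\theta)=\frac{q_1(1/2+b_1\theta_1)}{q_0+q_1(1/2+b_1\theta_1)}\qquad\text{and}\qquad p_\circ=\frac{q_1}{q_0+q_1}.
\]
The function $p$ depends only on $\theta_1$, and none of its derivatives in $\theta_1$ vanishes on $\mathcal C$. Take $Y=1\{G\le d'\}$. Then
\[
\delta=\Gamma(\bar p),\qquad\bar p=\frac1{d'}\sum_{g\le d'}p(\theta_g),\qquad\Gamma(u)=\frac u{u+p_\circ}-\frac{1-u}{2-u-p_\circ},
\]
and $\Gamma'\ge1/4$ on $[0,1]$.

Compare $\theta_g\equiv0$ with $\theta_g\equiv(u,0,\dots,0)$. The disparities differ by at least $cu$. The Kullback--Leibler divergence between the laws of the microdata is at most $d'(m/2)\chi^2(\nu_\theta,\nu_0)\le Cmdu^2$. Taking $u$ to be a small multiple of $(md)^{-1/2}$, Le Cam's two-point argument shows that $(md)^{-1/2}$ is unavoidable.

Next keep $\theta_g\equiv0$, and let $Y$ be Bernoulli with mean $1/2+u1\{G\le d'\}$. Then $\delta=u\,\Gamma(p(0))$, and $\Gamma(p(0))\ne\Gamma(p_\circ)=0$. The divergence from $u=0$ is at most $Cnu^2$, so $n^{-1/2}$ is unavoidable. Both arguments allow the microdata to be observed.

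\subsection{From a Polynomial to Two Priors}

Return to $Y=1\{G\le d'\}$. The race 1 entries of an area's release are equivalent to $\sum_i\psi(x_i,W_i)$, summed over its race 1 households. For replicates, $\psi(x,W)=xU$ with $U\equiv(1,W)$. For Theorem~\ref{thm:var}, $\psi=(x,x^2)$. By Poisson thinning, all other data are independent of these sums, with a distribution free of the $\theta_g$.

Let $H_j$ be the image of $\nu_j\otimes\text{Law}(W)$ under $\psi$. Write $[x]$ for the point mass at $x$, and let $m'=m/2$. We work in the Banach algebra of finite signed measures, with convolution as product and total variation norm $\|\cdot\|$. The law of the sum is
\[
\mathsf P_\theta=\exp\Big\{m'\Big(H_0-[0]+\sum_{j\ge1}\theta_jH_j\Big)\Big\},\qquad\text{so that}\qquad\partial_j\mathsf P_\theta=m'H_j\ast\mathsf P_\theta.
\]
Thus $Q(\partial/m')\mathsf P_\theta=Q(H)\ast\mathsf P_\theta$ for every polynomial $Q(y_1,y_2,\dots)$.

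Call a real polynomial $Q$ \emph{$r$-admissible with index $k\ge1$} if all its monomials have degree at least $k$ and $Q(y,0,\dots,0)=a_0y^{k+r}+O(y^{k+r+1})$ with $a_0\ne0$.

\begin{lemma}\label{lem:priors}
Let $Q$ be $r$-admissible with index $k$. The rate $m^{-r}$ is unavoidable over any range of $(m,d)$ on which
\[
\sup_{\theta\in\mathcal C}\|Q(H)\ast\mathsf P_\theta\|\le Cm^{-k-r-1}/d.
\]
\end{lemma}

\begin{proof}
Let $\pi_0$ be the uniform density on $\mathcal C$, and let $\chi$ be a smooth probability density with compact support in the interior of $\mathcal C$. Define
\[
\pi_\pm=\pi_0\pm\kappa\,(m')^kQ(-\partial/m')\chi.
\]
Every monomial of $Q$ has degree at least $k\ge1$. The perturbation therefore integrates to zero, and it is bounded by $C\kappa$ uniformly in $m'\ge1$. For a small fixed $\kappa>0$, both $\pi_\pm$ are probability densities. Integration by parts gives
\begin{align}
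\int p\,(\pi_+-\pi_-)&=2\kappa a_0(m')^{-r}\Big\{\int\chi\,\partial_1^{k+r}p+O(1/m)\Big\},\label{eq:gap}\\
\int\mathsf P_\theta\,(\pi_+-\pi_-)&=2\kappa(m')^k\int\chi\;Q(H)\ast\mathsf P_\theta.\label{eq:tv}
\end{align}
For large $m$, \eqref{eq:gap} has modulus at least $cm^{-r}$, since $\partial_1^{k+r}p$ has constant nonzero sign. The norm $\gamma$ of \eqref{eq:tv} is at most $Cm^{-r-1}/d$.

Draw $\theta_1,\dots,\theta_{d'}$ i.i.d.\ from $\pi_+$ or from $\pi_-$. The two resulting laws of the data are within $d\gamma=o(1)$ in total variation. Under either prior, $\bar p$ fluctuates on the scale $d^{-1/2}$, which can exceed $m^{-r}$. We remove most of this fluctuation by subtracting the statistic
\[
\hat p=\frac1{d'}\sum_{g\le d'}f_1(s_0,\hat\mu_g).
\]
The difference $\bar p-\hat p$ is an average of i.i.d.\ terms with second moment $O(1/m)$, so its variance is $O(1/(md))$. Its means $\lambda_\pm$ under the two priors satisfy
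\[
|\lambda_+-\lambda_-|\ge cm^{-r}-2\gamma\ge4c'm^{-r}
\]
for some $c'>0$ and all large $m$.

Fix $\iota>0$. Since $(md)^{-1/2}$ is unavoidable, we may assume $m^{-r}\ge C_1(md)^{-1/2}$ for a constant $C_1$ as large as we wish. Chebyshev's inequality then gives $|\bar p-\hat p-\lambda_\pm|<c'm^{-r}$ with probability at least $1-\iota$ under the respective prior.

Given an estimator $\bar\delta$, project it onto $\Gamma([0,1])$ and apply $\Gamma^{-1}$. The result $p'$ satisfies $|p'-\bar p|\le4|\bar\delta-\delta|$. Consider the test that selects whichever of $\lambda_\pm$ is closer to $p'-\hat p$. It is correct whenever the Chebyshev event holds and $|\bar\delta-\delta|<c'm^{-r}/4$. Its two error probabilities sum to at least $1-d\gamma$. So under one of the priors, and hence at some parameter value,
\[
\Pr\big(|\bar\delta-\delta|\ge c'm^{-r}/4\big)\ge(1-d\gamma)/2-\iota.\qedhere
\]
\end{proof}

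\subsection{Exact Identities: Theorems~\ref{thm:var} and \ref{thm:sdr}(a)}

For an integer $N\ge1$, put $x_0=1/(N+1)$. Let $\nu_0$ be uniform on $\{0,x_0,\dots,1\}$, and let $\nu_j=([x_0]-[0])^{\ast j}$ for $1\le j\le N+1$. These measures meet the requirements above, with $b_1=x_0$.

For SDR, take $N=R$ and $U_\ell=(1,w_\ell)$. The Fourier transform of $H_j$ is
\[
\widehat H_j(\xi)=\frac1R\sum_{\ell=1}^R\big(e^{ix_0\xi\T U_\ell}-1\big)^j.
\]
These are normalized power sums of $R$ complex numbers. By \eqref{eq:newton}, $Q_R(H)=0$. The polynomial $Q_R$ is $R$-admissible with index 1, so Lemma~\ref{lem:priors} applies for every $d$. This completes the proof of Theorem~\ref{thm:sdr}(a).

For the variance release, take $N=2$. With $\psi(x)=(x,x^2)$, the binomial theorem gives
\[
[\psi(x_0)]=[0]+H_1,\quad[\psi(2x_0)]=[0]+2H_1+H_2,\quad[\psi(3x_0)]=[0]+3H_1+3H_2+H_3.
\]
Since $3\psi(x_0)+\psi(3x_0)=3\psi(2x_0)$, we have $Q(H)=0$ for
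\[
Q(y)=(1+y_1)^3(1+3y_1+3y_2+y_3)-(1+2y_1+y_2)^3.
\]
This polynomial has no constant term, and $Q(y,0,0)=2y^3+3y^4$. It is $2$-admissible with index 1. Lemma~\ref{lem:priors} completes the proof of Theorem~\ref{thm:var}.

\subsection{Arbitrary Designs: Theorem~\ref{thm:main}}

Let the order $r$ be finite, since otherwise nothing remains to prove. Discarding linearly dependent coordinates of $W$ changes neither the information released nor the order. We may therefore assume that $\E[UU\T]$ is positive definite.

\paragraph{Step 1: the polynomial.}
By definition, $1=\sum_{\lev(J)\le r}a_JP_J$ for some real $a_J$. Write $|J|=\sum_{j\in J}j$, so that $|J|\le2\lev(J)\le2r$. Define
\[
Q(y_1,\dots,y_{r+1})=y_1^{2r}-\sum_Ja_J\,y_1^{2r-|J|}\prod_{j\in J}y_j.
\]
The monomial indexed by $J$ has degree $2r-\lev(J)\ge r$, and $Q(y,0,\dots,0)=y^{2r}$. So $Q$ is $r$-admissible with index $r$. For $\xi=\xi_0(1,t)$,
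\begin{equation}\label{eq:ident}
Q\big(\E(\xi\T U),\dots,\E(\xi\T U)^{r+1}\big)=\xi_0^{2r}\Big\{1-\sum_Ja_JP_J(t)\Big\}=0.
\end{equation}
The left side is a polynomial in $\xi$, so it vanishes for all complex $\xi$.

\paragraph{Step 2: the measures.}
Fix an integer $L\ge2(2r+1+D)$. Let $\nu_0$ have density $w(x)\propto\exp[-1/\{x(1-x)\}]$ on $(0,1)$. This density is smooth on $\R$, has mean $1/2$, and has finite Fisher information $\mathcal I$. The Gram matrix of $1,x,\dots,x^{L-1}$ under $w$ is invertible. We can therefore let each $\nu_j$, $1\le j\le r+1$, have density equal to a polynomial times $w$, with
\[
\int x^l\,d\nu_j=j!\,1\{l=j\}\qquad(0\le l<L).
\]
Then $\widehat H_j(\xi)=\E(i\xi\T U)^j+O(|\xi|^L)$ as $\xi\to0$. By \eqref{eq:ident}, the Fourier transform of $Q(H)$ is $O(|\xi|^L)$. The signed measure $Q(H)$ does not depend on $m$ and has finite absolute moments of all orders. Hence all its moments of order less than $L$ vanish. Taylor's formula with integral remainder gives, for every smooth compactly supported function $\varphi$,
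\begin{equation}\label{eq:smooth}
\|Q(H)\ast\varphi\|_{L^1}\le C\max_{|\mathbf j|=L}\|\partial^{\mathbf j}\varphi\|_{L^1}.
\end{equation}

\paragraph{Step 3: smoothness of the release.}
Let $m''=m'/(2L)$, and let $\mathsf G$ be the law of $V=\sum_{i\le M}x_iU_i$. Here $M\sim\text{Poisson}(m'')$, the $x_i$ are drawn from $\nu_0$, and all variables are independent. Because $\nu_\theta\ge\nu_0/2$, the law $\mathsf P_\theta$ is the convolution of $\mathsf G^{\ast L}$ with a probability measure.

Put $\Lambda=\sum_{i\le M}U_iU_i\T$. Its entries are compound Poisson, with central moments of order $2L$ that are $O(m^L)$. By Markov's inequality, the event $\Lambda\succeq\frac12m''\E[UU\T]$ has probability $1-O(m^{-L})$.

Condition on $M$ and the $U_i$ in this event. Then $V$ is a surjective linear image of $(x_1,\dots,x_M)$, so it has a smooth compactly supported density $\varphi$. For a unit vector $u$, let $a_i=U_i\T\Lambda^{-1}u$. Then $\sum_ia_iU_i=u$ and $\sum_ia_i^2=u\T\Lambda^{-1}u\le C/m$. For any smooth test function $T$ with $|T|\le1$, integration by parts in the $x_i$ gives
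\[
\big|\E\,\partial_uT(V)\big|=\Big|\E\Big[T(V)\sum_ia_i\frac{w'(x_i)}{w(x_i)}\Big]\Big|\le\Big(\mathcal I\sum_ia_i^2\Big)^{1/2}\le Cm^{-1/2}.
\]
Thus $\|\partial_u\varphi\|_{L^1}\le Cm^{-1/2}$.

Apart from a measure of mass $O(m^{-L})$, the law $\mathsf G^{\ast L}$ is a mixture of convolutions of $L$ such densities. Placing one derivative on each factor bounds every derivative of order $L$ of such a convolution by $Cm^{-L/2}$ in $L^1$. By \eqref{eq:smooth},
\[
\|Q(H)\ast\mathsf P_\theta\|\le\|Q(H)\ast\mathsf G^{\ast L}\|\le Cm^{-L/2}\le Cm^{-2r-1}/d
\]
for $d\le m^D$. Lemma~\ref{lem:priors} with $k=r$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:sdr}(b)}

First, $|z_\ell|\le4$. Indeed, for $|x|\le R/4$,
\[
\Big|\sum_{j>R}\frac{x^j}{j!}\Big|\le\frac{(R/4)^R}{3\,R!}\le\frac13\Big(\frac e4\Big)^R<e^{-R/4}\le|e^x|,
\]
so the truncated exponential has no zero in that disk.

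Fix a record and a race $a$, and drop their indices. Write $\check\mu=\hat\mu(t_\circ)$, $p=f_a(s,\mu)$, and $B_0=4K/\eta$. Let $k=\lfloor m/(256B_0^2)\rfloor$. We may assume $k\ge1$, since otherwise the claim holds by enlarging $C$. Define
\[
u=\frac{q\T(\mu-\check\mu)}{q\T\mu},\qquad v=\frac{q_a(\check\mu_a-\mu_a)}{q\T\mu},\qquad\Delta=\frac{\|\check\mu-\mu\|_1}\eta\ge\max(|u|,|v|).
\]
The BISG ratio at $\check\mu$ is $(p+v)/(1-u)$.

\paragraph{Moments.}
Let $V$ be the real or imaginary part of a coordinate of $\check\mu-\mu$. It is centered compound Poisson with jumps bounded by $4/m$. Hence $\E e^{\lambda V}\le e^{16\lambda^2/m}$ for $|\lambda|\le m/4$. For $1\le j\le m$, take $\lambda=\sqrt{jm}/4$ in the inequality $|V|^j\le\{j/(e\lambda)\}^je^{\lambda|V|}$. This gives $(\E|V|^j)^{1/j}\le8\sqrt{j/m}$, and so
\begin{equation}\label{eq:mom}
(\E\Delta^j)^{1/j}\le4B_0\sqrt{j/m}.
\end{equation}
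If $\Delta\le1/2$, then \eqref{eq:ratio} shows that the truncation is inactive and $|\check p-p|\le2\Delta$. Otherwise $|\check p-p|\le2\le4\Delta$. Hence $\text{Var}(\check p)\le C/m$.

\paragraph{Polynomial approximation.}
Put $\Pi=(p+v)\sum_{j<k}u^j$. If $\Delta\le1/2$, the geometric series gives $|\check p-\operatorname{Re}\Pi|\le3\Delta^k$. If $\Delta>1/2$, then $|\Pi|\le3(2\Delta)^k$ and $|\check p|\le2(2\Delta)^k$. By \eqref{eq:mom},
\[
\E|\check p-\operatorname{Re}\Pi|\le5\,\E(2\Delta)^k\le5\big(8B_0\sqrt{k/m}\big)^k\le5\cdot2^{-k}.
\]

\paragraph{Bias of the polynomial.}
Formula \eqref{eq:cum} extends to complex $t$ by multilinearity. By \eqref{eq:zero}, the joint cumulants of $(u,v)$ of orders $1,\dots,R$ vanish. Those of order $j>R$ have modulus at most $m(B_0/m)^j$. A set of size $j$ has at most $l^j/l!$ partitions into $l$ blocks, and only partitions with $j\ge l(R+1)$ contribute. The difference $\E\Pi-p$ contains at most two moments of each order $j\le k$. Since $B_0l/m\le1/2$ for $l\le k$,
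\[
|\E\Pi-p|\le2\sum_{l=1}^k\frac{m^l}{l!}\sum_{j\ge l(R+1)}\Big(\frac{B_0l}m\Big)^j
\le4\sum_{l=1}^k\Big\{eB_0\Big(\frac{B_0l}m\Big)^R\Big\}^l.
\]
The quantity in braces is at most $(eB_0^2k/m)^R\le4^{-R}$. The $l$th term of the last sum is therefore at most $eB_0(B_0/m)^R(l4^{1-l})^R$. Since $\sum_l(l4^{1-l})^R\le2$, we obtain $|\E\Pi-p|\le8eB_0(B_0/m)^R$.

Altogether, $|\E\check p-p|\le8eB_0(B_0/m)^R+5\cdot2^{-k}$. Lemma~\ref{lem:risk} completes the proof. \qed

\end{document}
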